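\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title{Range Queries Under Local Differential Privacy\\ By A Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical histograms are a standard tool for estimating how much of a
population lies in an interval when no user trusts the aggregator. Cormode,
Kulkarni and Srivastava bounded their variance by decomposing the interval
into tree nodes. They then gained a factor approaching four through a matrix
analysis of least-squares post-processing. In this paper, we obtain both
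guarantees from one short argument. We label each node by whether it lies
inside, outside or across the interval, and weight it by the difference
between its label and its parent's. Labeling the crossing nodes $0$ proves
their main theorem. Labeling them $\frac12$ gives the improved guarantee,
with a slightly better constant and no linear algebra.
\end{abstract}

\section{Introduction}

Many questions about a population come down to the fraction of its members
whose value lies in some interval. When the values are sensitive, Local
Differential Privacy (LDP) asks that each be randomized before it leaves its
owner. The task is then to control the noise that accumulates over a long
interval.

Cormode, Kulkarni and Srivastava~\cite{CKS}, henceforth CKS, do so with a
$B$-ary tree. Each user picks a level $l$ with probability $p_l$ and reports
her node on that level through a frequency oracle of variance $V_F$. Their
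main theorem \cite[Theorem~4.3]{CKS} says that a range of length $r$ is
answered with variance at most
\[
(2B-1)\,V_F\sum_{l=1}^{\alpha}\frac1{p_l},
\qquad \alpha=\lceil\log_B r\rceil+1 .
\]
The strongest form of their result \cite[Section~4.5]{CKS} takes uniform
$p_l$ and lowers $2B-1$ to $(B+1)/2$. It is reached in several stages. The
range is split into $B$-adic pieces, a least-squares problem is set up, its
matrix is inverted for a tree of height one, the resulting variance is
maximized over ranges, and the Gauss--Markov theorem is invoked to carry the
estimate to taller trees.

\para{Our contributions.}
We replace these stages by a single telescoping sum. The proof occupies
Section~\ref{sec:hh} and relies on no outside result.
\begin{itemize}
\item We prove the main theorem with its stated constant, for every $B$ and
every choice of $p_l$. The proof also accounts for the error caused by
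sampling levels, which the original neglects. (The value quoted for $V_F$
in~\cite{CKS} needs a small correction, given in Section~\ref{sec:fo}.)
\item The same lines give the constant $(2B+1)/4<(B+1)/2$, using the same
reports and weights in $\{0,\pm\frac12\}$.
\item The bounds of CKS on average error, least squares and Haar wavelets
each follow in a few lines.
\end{itemize}
For the constant $2B-1$ alone the saving is modest, as the original argument
is brief once its decomposition fact is granted. The main simplification is
that the strongest form of the result now takes no more work than the
weakest.

\section{Related Work}

\para{Private range queries.}
Trees of noisy counts originate in the centralized
model~\cite{DNPR,CSS,HRMS}. They rest on the classical observation that an
interval crosses at most two nodes per level, and so does our proof.
Hay et al.~\cite{HRMS} introduced least-squares consistency and showed that it
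is at least as accurate as any unbiased linear competitor.
Li et al.~\cite{LHRMM} developed the view of an answer as a weighted sum of
measurements. Xiao et al.~\cite{XWG} used the Haar expansion, which is a
telescoping sum of block averages. Our identity is that sum with the averages
replaced by cruder labels.

\para{Subtracting nodes.}
Honaker~\cite{Honaker} lowered the variance of tree estimates by combining
answers formed by addition and by subtraction, an approach revisited for
cumulative distributions in~\cite{RTS}. Andersson et al.~\cite{APST} organize
subtraction through signed digits. These are the closest precursors of our
half weights. On a long prefix, our estimate is the mean of the prefix
estimate and one minus the suffix estimate, and we regard that case as part
of this earlier line of work.

\para{Local Differential Privacy (LDP).}
Afzali et al.~\cite{AAS} recently analyzed the CKS protocol for prefixes,
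with $B=2$ and Hadamard reports. They use the dyadic decomposition, and
normalize reports as we do. General factorization mechanisms~\cite{ENU} also
give polylogarithmic error, but they use different randomizers and so do not
prove the theorem considered here.

\section{Model And Preliminaries}

\subsection{Local Differential Privacy}

There are $N$ users, and user $i$ holds $z_i\in[D]=\{0,\dots,D-1\}$. Each
sends one independently randomized report. The randomizer is
$\epsilon$-LDP~\cite{KLNRS} if changing its input changes the probability of
any output by a factor of at most $e^\epsilon$. The inputs are arbitrary and
fixed, and expectations are over the coins of the protocol.

\subsection{Point Queries and Frequency Oracles}
\label{sec:fo}

A \emph{frequency oracle} $F$ is an $\epsilon$-LDP randomizer that takes an
element $u$ of a finite set and, after bias correction, yields a vector $Y$
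indexed by that set such that
\[
\E[Y_v]=\I_{v=u},\qquad \var[Y_v]\le\psi,\qquad
\mathrm{Cov}[Y_v,Y_{v'}]=0\quad(v\ne v').
\]
Its variance over $N$ users is $V_F=\psi/N$. CKS use the covariance condition
implicitly whenever they add variances. We take $\psi\ge1$. Some such
condition is necessary, because sampling levels causes error even with a
noiseless oracle.

The three oracles used by CKS all qualify with $\psi=c^2$, where
$c=\frac{e^\epsilon+1}{e^\epsilon-1}>1$.

\para{Optimized Unary Encoding (OUE)~\cite{WBLJ}.}
The user sends independent bits $o_v$, with mean $\frac12$ if $v=u$ and
$q=1/(e^\epsilon+1)$ otherwise. Put $Y_v=2c(o_v-q)$. This is unbiased since
$\frac12-q=\frac1{2c}$, and $\var[Y_v]\le4c^2\cdot\frac14$.

\para{Optimal Local Hashing (OLH)~\cite{WBLJ}.}
The user sends a fully random hash function into $e^\epsilon+1$ values (taken
to be an integer), and a value $y$. With probability $\frac12$, $y$ is the
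hash of $u$, and otherwise it is uniform on the other values. The bits
``$v$ hashes to $y$'' have the same joint law as in OUE.

\para{Hadamard Randomized Response (HRR).}
Index the set by bit strings. The user sends a uniform string $j$ and a sign
$y$, which equals $(-1)^{\langle j,u\rangle}$ with probability $1-q$. Put
$Y_v=c\,y\,(-1)^{\langle j,v\rangle}$. Averaging over $j$ gives
$\E[Y_v]=\I_{v=u}$ and
\begin{equation}\label{eq:hrr}
\E[Y_vY_{v'}]=c^2\,\I_{v=v'} .
\end{equation}

\para{The value of $V_F$.}
For these oracles, CKS quote $4e^\epsilon/(N(e^\epsilon-1)^2)=(c^2-1)/N$,
which is $1/N$ below the true worst-case variance. Their theorem has to be
read with the true value. Indeed, take $D=B=2$ and HRR, and query an item that
nobody holds. The variance is $c^2/N$, which exceeds $3(c^2-1)/N$ for large
$\epsilon$.

\section{Range Queries}

\subsection{Problem Definition}

A \emph{range} is an interval $I=[a,b]\subseteq[D]$, of length $r=b-a+1$. Its
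answer is $R=\frac1N\sum_i\I_{z_i\in I}$. We seek an unbiased estimate of $R$
with small variance, from reports collected before $I$ is known. Throughout,
$\alpha=\lceil\log_Br\rceil+1$.

\subsection{Hierarchical Histograms (HH)}
\label{sec:hh}

We first recall the protocol $\mathrm{HH}_B$ of CKS. Let $B\ge2$, and pad the
domain so that $D=B^h$. For $1\le l\le h+1$, the \emph{nodes} on level $l$ are
the consecutive blocks of length $B^{l-1}$ that partition $[D]$. They form a
$B$-ary tree, with the leaves on level $1$ and the root on level $h+1$.

\para{Perturbation:}
Each user draws a level $l\le h$ with probability $p_l>0$. She reports $l$ and
applies $F$ to the node on that level which contains her item. This is
$\epsilon$-LDP because $l$ does not depend on the item.

\para{Aggregation:}
For a node $v$ on level $l\le h$, let $\widehat\theta_v$ be the sum of $Y_v$
over the users who drew $l$, divided by their expected number $p_lN$. Write
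$p_v=p_l$. The root has the exact value $\widehat\theta_{\rm root}=1$, and we
read $1/p_{h+1}$ as $0$.

\para{Error behavior for Hierarchical Histograms.}
Every estimate below is a weighted sum of the $\widehat\theta_v$, so we begin
with the first two moments of such a sum.

\begin{lemma}\label{lem:var}
For any real weights $w_v$, the sum $\sum_vw_v\widehat\theta_v$ has mean
$\frac1N\sum_i\sum_{v\ni z_i}w_v$ and variance at most
\[
V_F\sum_v\frac{w_v^2}{p_v}+\frac1N\max_z\sum_{v\ni z}\frac{w_v^2}{p_v}.
\]
\end{lemma}

\begin{proof}
The root contributes a constant. The rest is an average of $N$ independent
terms, one per user. A user who draws level $l$, where her node is $u$,
contributes $\sum_vw_vY_v/p_l$, summed over that level. Given $l$, this has
mean $w_u/p_l$ and second moment at most $(\psi\sum_vw_v^2+w_u^2)/p_l^2$.
Multiply by $p_l$, sum over $l$, and bound each user's variance by her second
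moment.
\end{proof}

Call a node \emph{cut} if it meets both $I$ and its complement. A cut node
contains $a$ or $b$, so each level has at most two, and no leaf is cut. For
$\lambda\in\{0,\frac12\}$, define labels and weights by
\[
g(v)=\begin{cases}
1&\text{if }v\subseteq I,\\
\lambda&\text{if $v$ is cut and its level is at most }\alpha,\\
0&\text{otherwise,}
\end{cases}
\qquad w_v=g(v)-g(\mathrm{parent}(v)),
\]
with $w_{\rm root}=g(\mathrm{root})$. Along the path from any item $z$ to the
root, the weights telescope:
\begin{equation}\label{eq:tel}
\sum_{v\ni z}w_v=g(\{z\})=\I_{z\in I}.
\end{equation}
Set $\widehat R_\lambda=\sum_vw_v\widehat\theta_v$. When $\lambda=0$, the
weight is $1$ on the maximal nodes inside $I$ and $0$ elsewhere. So
$\widehat R_0$ is the $B$-adic estimate of CKS, and \eqref{eq:main} below is
their Theorem~4.3.

\begin{theorem}\label{thm:main}
For every range $I$, both estimates are unbiased, and
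\begin{equation}\label{eq:main}
\var[\widehat R_0]\le(2B-1)\,V_F\sum_{l=1}^\alpha\frac1{p_l}.
\end{equation}
If $I$ is itself a node, both have variance at most $2V_F/p_\alpha$. For every
other range,
\begin{equation}\label{eq:half}
\var[\widehat R_{1/2}]\le\frac{2B+1}4\,V_F\sum_{l=1}^\alpha\frac1{p_l}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:var} and \eqref{eq:tel} give unbiasedness. If $I$ is a node,
it lies on level $\alpha$ and $w_I=1$ is the only nonzero weight. The variance
is then at most $(V_F+1/N)/p_\alpha\le2V_F/p_\alpha$.

Otherwise no node on level $\alpha$ or higher lies inside $I$, since these
nodes have length at least $r$. So the weights vanish above level $\alpha$,
and on level $\alpha$ they are $\lambda$ on the cut nodes and $0$ elsewhere.
Below level $\alpha$, a child of an uncut node shares its parent's label, so
only children of cut nodes carry weight. Hence each level has at most $k$
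nonzero weights, each of absolute value $m$, where
\begin{itemize}
\item for $\lambda=\frac12$, we have $m=\frac12$ and $k=2B$;
\item for $\lambda=0$, we have $m=1$ and $k=2B-2$, as every cut node has a
child not inside $I$.
\end{itemize}
Since $1/N\le V_F$, Lemma~\ref{lem:var} bounds the variance by
$(k+1)m^2V_F\sum_{l\le\alpha}1/p_l$.
\end{proof}

For example, with $D=8$, $B=2$ and $I=[1,6]$, we get
\[
\widehat R_0=\widehat\theta_{\{1\}}+\widehat\theta_{[2,3]}
+\widehat\theta_{[4,5]}+\widehat\theta_{\{6\}},\qquad
\widehat R_{1/2}=\tfrac12\big(1+\widehat R_0
-\widehat\theta_{\{0\}}-\widehat\theta_{\{7\}}\big).
\]
The squared weights on the noisy nodes total $4$ in the first estimate and
$\frac32$ in the second.

\para{Key difference from the earlier proof.}
CKS obtain their improvement by solving for the best estimate. Identity
\eqref{eq:tel} holds whatever labels the internal nodes receive, so we can
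simply write down a good estimate. The label $\frac12$ halves every weight
while using nearly the same number of nodes in the worst case. This accounts
for the factor of four.

\para{Average error.}
The bound of \cite[Theorem~4.5]{CKS} on the average over all ranges was
derived from Stirling's formula and Jensen's inequality. It holds for each
range separately.

\begin{corollary}
If $p_l=1/h$, then every range satisfies
\[
\var[\widehat R_0]\le2(B-1)V_Fh^2
\le2(B-1)V_F\log_BD\,\log_B\frac{3D^2}{1+2D}.
\]
\end{corollary}

\begin{proof}
Level $h$ has a single parent, so it carries at most $B-1$ nonzero weights.
Each item lies in at most one weighted node. Lemma~\ref{lem:var} therefore
gives the bound $hV_F\big(2(B-1)(h-1)+(B-1)+1\big)\le2(B-1)V_Fh^2$. Finally,
$D\le3D^2/(1+2D)$.
\end{proof}

\subsection{Post-processing for consistency}

Theorem~\ref{thm:main} reaches the improved accuracy without least squares.
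One may still want least squares, so that answers to different ranges agree
with each other. Its variance can be read off from our weights.

Let $p_l=1/h$, and let $H$ be the node-by-item incidence matrix. It has full
column rank, since the leaves are among its rows. The least-squares answer is
$\sum_vw^*_v\widehat\theta_v$, where $w^*=H(H^TH)^{-1}\mathbf 1_I$. It is
unbiased because $H^Tw^*=\mathbf 1_I$.

\begin{corollary}\label{cor:ls}
For $r\ge2$,
\[
\|w^*\|_2^2\le\frac{B-1}2\lceil\log_Br\rceil+1
\le\frac{B+1}2\lceil\log_Br\rceil .
\]
If $I$ is a node, of any length, then $\|w^*\|_2^2\le B/(B+1)$.
\end{corollary}

\begin{proof}
Any labeling that is correct on the leaves gives weights with
$H^Tw=\mathbf 1_I$, by \eqref{eq:tel}. Then $w^*=H(H^TH)^{-1}H^Tw$ is an
orthogonal projection of $w$, so $\|w^*\|_2\le\|w\|_2$.

If $I$ is not a node, use $\lambda=\frac12$. Suppose $s\le2(\alpha-1)$ nodes
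have label $\frac12$, of which $t\le2$ lie on level $\alpha$. Among their $Bs$
children, $s-t$ also have label $\frac12$ and so have weight $0$. Thus
$4\|w\|_2^2=t+Bs-(s-t)\le2(B-1)(\alpha-1)+4$.

If $I$ is a node, start from $\lambda=0$ and relabel its parent $1/(B+1)$, or
relabel $I$ itself $B/(B+1)$ if it is the root. One weight is now $B/(B+1)$,
and $B$ others are $\pm1/(B+1)$. Their squares sum to $B/(B+1)$.
\end{proof}

CKS analyze least squares by treating the $\widehat\theta_v$ as uncorrelated,
each with variance $hV_F$. In that model the answer has variance
$hV_F\|w^*\|_2^2$. So Corollary~\ref{cor:ls} gives the factor $B/(B+1)$ of
their Lemma~4.6, and their bound $\frac{B+1}2V_F\log_Br\log_BD$ with
$\log_Br$ rounded up. The rounding cannot simply be dropped: for $D=B=8$ and
$r=2$, we have $\|w^*\|_2^2=\frac{14}9>\frac32$.

For the actual protocol, Lemma~\ref{lem:var} bounds the variance by
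$h(V_F+1/N)\|w^*\|_2^2$. With HRR the term $1/N$ can be omitted, since
\eqref{eq:hrr} gives $\E[(\sum_vw_vY_v)^2]=\psi\sum_vw_v^2$ exactly.

\para{Choice of branching factor.}
The leading term in the first bound of Corollary~\ref{cor:ls} corresponds to a
variance of $\frac{B-1}{2\log_2^2B}V_F\log_2r\log_2D$. The coefficient is
$\frac38$ at $B=4$, against the $\frac12$ that CKS obtain at $B=8$.

\subsection{Discrete Haar Transform (DHT)}

For completeness, we show that the wavelet bound is another case of
\eqref{eq:tel}. Here the calculation is essentially that of~\cite{XWG,CKS}.

Let $B=2$. For an internal node $v$, let $\chi_v$ be $1$ on its left child,
$-1$ on its right child and $0$ elsewhere. In the protocol HaarHRR, user $i$
draws one of the $h$ internal levels uniformly. She runs HRR on her node $u$
there, with the sign multiplied by $\chi_u(z_i)$. Then
$\E[Y_v]=\chi_v(z_i)$, and \eqref{eq:hrr} still holds.

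Take the labels $g(v)=|v\cap I|/|v|$. The children of $v$ receive opposite
weights $d_v$ and $-d_v$, where $|d_v|\le\frac12$, and $d_v=0$ unless $v$ is
cut. So \eqref{eq:tel} reads $\I_{z\in I}=r/D+\sum_vd_v\chi_v(z)$. Let each
user contribute $r/D+h\sum_vd_vY_v$, summed over her level. The average of
these contributions is unbiased, and by \eqref{eq:hrr} its variance is at most
\[
hV_F\sum_vd_v^2\le hV_F\cdot\frac{2h}4=\frac12V_F\log_2^2D .
\]
This is equation~(3) of~\cite{CKS}.

\section{Concluding Remarks}

The variance bounds for the hierarchical and wavelet methods all come from
choosing labels for the nodes that a range cuts. The label $0$ gives the
$B$-adic estimate, the covered fraction gives the Haar estimate, and the label
$\frac12$ gives the guarantee previously derived from least squares.

\para{Other hierarchies.}
Identity \eqref{eq:tel} does not require the tree to be regular, and does not
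depend on the source of the noise. The half weights are therefore also
available for trees of varying fan-out and in the centralized model.

\end{document}
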